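# Limits to the robustness of conditional randomisation tests based on Gaussian sufficient statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on sufficient statistics makes a conditional randomisation test valid for a class of covariate laws much larger than its parametric model. Lin, Xie, Tian and Huang bound the Type I error inflation by the total variation distance $\Delta$ to this class, which is at most the distance $\delta$ to the model. We determine how much is gained for their multivariate normal test, and for their graphical test when no two targets are adjacent. We condition on the background covariates, and assume independent observations with conditional densities and at least two residual degrees of freedom in each regression.

Let $h$ be the largest leverage, or $1/n$ if that is larger. We prove that $\Delta\ge\max\{1-Ch^{1/6},\,c(1-h)^2\}\,\delta$ with universal constants. At each level $\alpha$ and for any number of copies, the worst-case size over test statistics is within $Ch^{1/6}\alpha^{-1/2}$ of that of an ordinary conditional randomisation test using the best law in the model. There are no moment conditions, and the number of targets is unrestricted. Examples show that the dependence on leverage cannot be removed, and that for connected targets a bound on the degree cannot replace it.

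## 1 Introduction

We consider how a conditional randomisation test (CRT) behaves when its covariate model is wrong. The null hypothesis is
$$
H_0:\ Y\perp\!\!\!\perp X_{\mathcal T}\mid X_{\mathcal S},
$$
where $X_{\mathcal T}$ contains $t$ target covariates and $X_{\mathcal S}$ contains the background covariates. The ordinary CRT of Candès et al. (2018) resamples the targets from one specified law. Lin et al. (2025) instead specify a Gaussian family and resample conditionally on its sufficient statistic. Their implementations are the multivariate normal test, MVN-CRT, and the graphical test, $G$-CRT.

Such a test is valid for every law that agrees with the family given the sufficient statistic. This enlarged class is infinite-dimensional and contains all mixtures of the family. Theorem 4 and equation (6.4) of Lin et al. (2025) state that
$$
\text{Type I error inflation}\ \le\ \Delta\ \le\ \delta, \tag{1.1}
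$$
where $\Delta$ and $\delta$ are the total variation distances from the true conditional law to the enlarged class and to the Gaussian family. One might expect the second inequality to be very loose when $t\gg n$, since the sufficient statistic then fixes almost all degrees of freedom of the data. We show that the number of targets plays no such role, and obtain three results.

*(i) The worst-case size.* For independent observations with densities and small maximal leverage, MVN-CRT has nearly the same worst-case size as the ordinary CRT given the best Gaussian parameters. This holds at each fixed level, uniformly over the number of targets, the number of copies and the true law (Theorem 1). The same holds for $G$-CRT with mutually nonadjacent targets, where the background covariates may far outnumber the observations.

*(ii) Leverage determines the gain from conditioning.* For these tests, the first inequality in (1.1) is sharp as the number of copies grows. With at least two residual degrees of freedom, the second is sharp up to a constant when leverage is bounded away from one, and up to $1+o(1)$ when leverage tends to zero (Theorem 2). For MVN-CRT with an unrestricted number of targets, each of these leverage conditions is also necessary (Theorem 3).

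*(iii) General graphs.* For any graph, the lower bound on $\Delta$ extends to the distance from a Gaussian family built on the connected components of the targets. It uses the leverage of whole components. Individual neighbourhoods do not suffice: on a tree of maximum degree three, $\Delta$ can be arbitrarily small while $\delta$ is exponentially close to one (Proposition 2).

Section 2 defines the tests and their worst-case size. Section 3 gives the lower bounds, Section 4 treats general graphs, and Section 5 discusses what remains open. All proofs are in the Appendix.

### 1.1 Related literature

Berrett et al. (2020, Theorems 4 and 5) show that the worst-case inflation of the ordinary CRT approaches the total variation distance between the true and sampling laws. They remark that they found no simple counterpart for their conditional permutation test. Conditioning on sufficient statistics underlies rotation tests (Langsrud, 2005), conditional knockoffs (Huang and Janson, 2020) and co-sufficient sampling (see Barber and Janson, 2022). Upper bounds under misspecification are given by Lin et al. (2025) and, for approximate co-sufficient sampling, by Xie and Huang (2025).

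Proposition 1 below assembles classical tools: most powerful conditional tests (Lehmann and Stein, 1949), the duality between testing and total variation (Kraft, 1955), and the power formula for Monte Carlo tests (Jöckel, 1986). The new part is the comparison with a single Gaussian law.

That comparison is related to characterisations of normality by independence and rotation invariance. Mahvari and Kramer (2023) prove stability of the Kac–Bernstein theorem for characteristic functions, with constants depending on the dimension. Girardi et al. (2025) study two or three copies of a pure bosonic state, a setting that includes square roots of densities. Their bound is dimension-free near a Gaussian state, while their global bound depends on the dimension and the energy. The finite de Finetti theorems of Diaconis et al. (1992) approximate a small number of rows of an invariant law by a Gaussian mixture. Our results concern all $n$ rows, a regression design and an asymptotically exact constant.

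The proofs use a known Hilbert space representation of total variation (Fuglede, 2005; Vedaldi and Zisserman, 2012). Lemma 2 is a spectral gap calculation in the spirit of Carlen et al. (2003) and of the local bound of Girardi et al. (2025). Vanishing maximal leverage is the condition of Huber (1973) for asymptotic normality of least squares.

### 1.2 Notation

Throughout, we condition on the responses and the background matrix. The target matrix is $X\in\mathbb R^{n\times t}$, with rows $X_{i\cdot}$ and columns $X_{\cdot j}$. Laws $P,Q$ have Lebesgue densities $p,q$, and $d_{\rm TV}(P,Q)=\|p-q\|_1/2$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for a coordinate vector and $\mathrm i$ for the imaginary unit. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Rotation CRTs and their worst-case size

Partition the columns of $X$ into blocks $X^1,\dots,X^m$. Block $b$ has a fixed design $Z_b$, with hat matrix $H_b$, residual projection $K_b=I_n-H_b$ and residual degrees of freedom $d_b=\operatorname{rank}K_b$. Define
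$$
h=\max\Big\{\frac1n,\ \max_{b,i}(H_b)_{ii}\Big\}.
$$
This is the largest leverage whenever some design is nonzero.

The working family $\mathcal P$ consists of the laws of $X^b=Z_b\Gamma_b+\Xi^bV_b^{1/2}$, $b=1,\dots,m$. Here $\Gamma_b$ is arbitrary, $V_b\succ0$, and $\Xi$ is a standard Gaussian matrix. A sufficient statistic is $\Phi=(Z_b^\top X^b,\ X^{b\top}X^b)_{b\le m}$.

Let $\mathcal O$ be the group of tuples $O=(O_b)$ of orthogonal $n\times n$ matrices with $O_bH_b=H_b$. It acts by $OX=(O_bX^b)_b$, and its orbits are the level sets of $\Phi$. The enlarged class $\widetilde{\mathcal P}$ therefore consists of the $\mathcal O$-invariant laws. Write $\Pi f(x)=\int f(Ox)\,dO$ for the Haar average.

The *rotation CRT* compares $X$ with $M$ copies obtained from independent Haar elements of $\mathcal O$. With one block, it is MVN-CRT. If no two targets are adjacent in $G$, take blocks of size one, each with a design containing the intercept and its neighbours. The rotation CRT is then $G$-CRT with any number of sweeps through all targets.

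**Condition 1.** Under $H_0$, the conditional law of $X$ is a product $P=P_1\otimes\cdots\otimes P_n$ over rows, and each $P_i$ has a density on $\mathbb R^t$. Moreover, $d_b\ge2$ for every $b$.

The product form holds whenever the observations are independent. The last requirement cannot be dropped: with $n=2$, one block and an intercept, the group only swaps the rows, so every i.i.d. law is invariant.

The two distances in (1.1) are
$$
\Delta(P)=\inf_{R\in\widetilde{\mathcal P}}d_{\rm TV}(P,R),\qquad \delta(P)=\inf_{Q\in\mathcal P}d_{\rm TV}(P,Q).
$$
A statistic $T$ is applied separately to $X$ and to each copy. The p-value is the rank of $T(X)$ from the top, divided by $M+1$, with ties broken at random. Let $S_M(\alpha)$ be the supremum over $T$ of the probability that this p-value is at most $\alpha$. Let $S_M^Q(\alpha)$ be the same quantity for the ordinary CRT, which draws its copies from $Q$.

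For $a\in(0,1)$, define, with suprema over tests $0\le\phi\le1$,
$$
\beta(a)=\sup_{\Pi\phi\le a}\int p\phi,\qquad \beta_Q(a)=\sup_{\int q\phi\le a}\int p\phi .
$$

**Proposition 1.** *Assume Condition 1, and let $k_\alpha=\lfloor\alpha(M+1)\rfloor$. If $k_\alpha\ge1$ and $B\sim\mathrm{Beta}(k_\alpha,M+1-k_\alpha)$, then*
$$
S_M(\alpha)=\mathbb E\beta(B),\qquad S_M^Q(\alpha)=\mathbb E\beta_Q(B),
$$
*and $T=p$ attains $S_M(\alpha)$. Furthermore,*
$$
\lim_{M\to\infty}\ \sup_{0<\alpha<1}\{S_M(\alpha)-\alpha\}=\Delta(P).
$$

## 3 Lower bounds on Type I error inflation

### 3.1 Comparison with the best ordinary CRT

**Theorem 1.** *Under Condition 1, there is a law $Q^*\in\mathcal P$ such that, for every $M\ge1$ and $\alpha\in(0,1)$,*
$$
S_M^{Q^*}(\alpha)-\frac{Ch^{1/6}}{\sqrt\alpha}\ \le\ S_M(\alpha)\ \le\ \inf_{Q\in\mathcal P}S_M^Q(\alpha).
$$

When leverage is small, conditioning thus gives nearly the same worst-case protection as an oracle who knows $P$ and chooses the Gaussian parameters. This remains true when $t\gg n$ and those parameters cannot be estimated.

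The theorem also has a goodness-of-fit interpretation. No level-$\alpha$ test of $\mathcal P$ has power above $\beta_{Q^*}(\alpha)$ against $P$. As $h\to0$ and $M\to\infty$, the rotation test with statistic $p$ attains this envelope, uniformly over $t$ and over product alternatives with densities.

### 3.2 The gain from the enlarged class

The next bound is multiplicative, so it is informative however small the misspecification is.

**Theorem 2.** *Under Condition 1,*
$$
\max\{1-Ch^{1/6},\ c(1-h)^2\}\,\delta(P)\ \le\ \Delta(P)\ \le\ \delta(P).
$$

For a centred Gaussian design with $s$ columns, each leverage has the $\mathrm{Beta}(s/2,(n-s)/2)$ distribution, so $h\le s/n+O_{\mathbb P}(\sqrt{\log n/n})$. Theorem 2 then gives $\Delta\sim\delta$ when $s=o(n)$. It gives $\Delta\asymp\delta$ in the regime $s\le c_1n$, $c_1<1$, used in the power analysis of Lin et al. (2025).

**Corollary 1.** *Suppose each design contains an intercept, $d_b\ge2$, and $X^b=Z_b\Gamma_b+\mathcal E^b$, where the rows of $\mathcal E$ are i.i.d. with density $f$. Let $A=\sup_g\int\sqrt{fg}$, where $g$ ranges over Gaussian densities with independent blocks. Along any sequence of such problems with $\limsup h<1$, we have $\Delta\to0$ if and only if $n(1-A)\to0$.*

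Here $1-A$ is the squared Hellinger distance from the error law to the Gaussian family. The criterion does not involve $t$.

The main difficulty in Theorems 1 and 2 is that the closest invariant law has no usable parametrisation. We write total variation as an average of squared $L^2$ distances between complex powers of densities. These powers remain products over rows. At a suitably chosen Gaussian law, we show that their Haar averages are nearly constant, which handles all invariant laws at once. This argument requires some proximity to $\mathcal P$. We remove that requirement by a continuity argument, adding Gaussian noise to $P$.

### 3.3 Necessity of the leverage conditions

**Theorem 3.** *Fix any nonzero design with largest leverage $h$, and use one block. There are product laws $P^{(t)}$ with densities on $\mathbb R^{n\times t}$ such that*
$$
\lim_{t\to\infty}\delta(P^{(t)})=\frac12,\qquad \limsup_{t\to\infty}\Delta(P^{(t)})\le\frac{\arccos(h^{3/2})}{\pi}.
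$$

For a nonzero design with at least two residual degrees of freedom, let $\rho$ be the infimum of $\Delta/\delta$ over $t$ and over laws satisfying Condition 1 with $\delta>0$. Theorems 2 and 3 give
$$
\max\{1-Ch^{1/6},\ c(1-h)^2\}\ \le\ \rho\ \le\ \frac2\pi\arccos(h^{3/2}). \tag{3.1}
$$
Along any sequence of such designs, $\rho\to1$ if and only if $h\to0$, and $\rho\to0$ if and only if $h\to1$.

## 4 General graphs

Let $G$ be any graph on the targets and background covariates. Its sufficient statistic $\psi_G$ records the column sums, the squared column norms and the inner products along edges. Let $\Delta_G(P)$ be the distance from $P$ to the corresponding enlarged class. By Lin et al. (2025, Theorem 4), it bounds the inflation of $G$-CRT.

Take the blocks to be the connected components of the subgraph on $\mathcal T$. Let $Z_b$ contain the intercept and every background covariate adjacent to component $b$. Define $\mathcal P$, $h$ and $\delta$ from these blocks. The family $\mathcal P$ contains the conditional graphical model and may be larger.

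**Proposition 2.** *There is a universal $a_*<1$ for which the following hold.*

1. *Under Condition 1, $\Delta_G(P)\ge\max\{1-Ch^{1/6},\,c(1-h)^2\}\,\delta(P)$.*
2. *If some $Z_b$ has rank $n$, there are laws $P_\epsilon$ with densities and i.i.d. rows such that $\Delta_G(P_\epsilon)\to0$ as $\epsilon\to0$, while $P_\epsilon$ is at distance at least $1-a_*^n$ from every Gaussian law with independent rows.*

For example, place $n-1$ targets on a path and attach a separate background covariate to each. Part 2 applies for almost every background matrix, although each local regression has at most four regressors. In the construction the targets are strongly correlated, and $\psi_G$ nearly determines their common value.

## 5 Discussion

For independent observations, conditioning on Gaussian sufficient statistics removes the effect of parameter estimation. When leverage is small, it gives essentially no further worst-case protection in the tests of Section 2. The worst-case statistic depends on $P$. Particular statistics can be much more robust, as the results of Niu et al. (2024) and the simulations of Lin et al. (2025) illustrate.

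Two questions are left open. First, the exponents in (3.1) do not match, and our constants are not intended for numerical use. Second, for general graphs Proposition 2 bounds $\Delta_G$ only in terms of the larger family $\mathcal P$, and gives no lower bound on the inflation after finitely many sweeps. An analogue of Theorem 1 for the graphical model itself may hold for decomposable graphs or well-conditioned precision matrices.

## Appendix A: Proofs

Appendix A.1 proves Proposition 1. Appendix A.2 states four lemmas, from which Appendix A.3 deduces the main theorems. The lemmas are proved in Appendices A.4–A.7, and the remaining results in Appendices A.8 and A.9.

### A.1 Proof of Proposition 1

If an invariant law $R$ has absolutely continuous part $r$, then $r$ can be chosen invariant and $d_{\rm TV}(P,R)=\int(p-r)_+$. Adding a multiple of the standard Gaussian density to $r$ does not increase this integral. Hence
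$$
\Delta=\inf\Big\{\tfrac12\|p-r\|_1:\ r\text{ is an invariant probability density}\Big\}. \tag{A.1}
$$

Let $X^{(0)}=X$, let $X^{(1)},\dots,X^{(M)}$ be the copies, and let $V_0,\dots,V_M$ be independent uniform variables. Define
$$
U_j=\mathbb P_O\{T(OX)>T(X^{(j)})\}+V_j\,\mathbb P_O\{T(OX)=T(X^{(j)})\}.
$$
Given $(X,V_0)$, the variables $U_1,\dots,U_M$ are independent and uniform. With ties broken by the $V_j$, the test rejects, almost surely, exactly when $U_0$ is below their $k_\alpha$th order statistic $B$. The test $\phi(x)=\mathbb P(U_0\le a\mid X=x)$ satisfies $\Pi\phi=a$. Thus the rejection probability is at most $\mathbb E\beta(B)$.

For every invariant $r\ge0$ and every test with $\Pi\phi\le a$, we have $\int p\phi\le\int(p-r)_++a\int r$. Now take $T=p$ and
$$
r(x)=\inf\{v\ge0:\mathbb P_O(p(Ox)>v)\le a\}.
$$
The test above equals one on $\{p>r\}$ and zero on $\{p<r\}$, so equality holds. Therefore $T=p$ attains $\beta(a)$ for every $a$, and
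$$
\beta(a)=\min_{r\ge0\text{ invariant}}\Big\{a\int r+\int(p-r)_+\Big\}. \tag{A.2}
$$
The formula for $S_M^Q$ follows in the same way from the Neyman–Pearson lemma.

Let $g(\lambda)$ be the infimum of $\int(p-r)_+$ over invariant $r\ge0$ of mass $\lambda$. This function is convex and nonincreasing, with $g(0)=1$, $g(1)=\Delta$ and $g(\lambda)\ge1-\lambda$. By (A.2), $\beta(a)=\inf_\lambda\{a\lambda+g(\lambda)\}\le a+\Delta$. Choose a subgradient $-a_0\in[-1,0]$ of $g$ at one.

- If $0<a_0<1$, then $\beta(a_0)=a_0+\Delta$.
- If $a_0=0$, then $\beta(a)\ge\Delta$ for all $a$.
- If $a_0=1$, then $\Delta=0$, while $\beta(a)\ge a$.

In each case $\sup_a\{\beta(a)-a\}=\Delta$. Finally, $\mathbb EB\le\alpha$, $B\to\alpha$ in probability as $M\to\infty$, and the concave function $\beta$ is continuous on $(0,1)$. These facts give the stated limit. ∎

### A.2 Preliminaries and auxiliary lemmas

**Standardisation.** Fix $Q\in\mathcal P$. Expectations, inner products and unsubscripted norms of functions refer to the complex space $L^2(Q)$. On this space, $\Pi$ is the orthogonal projection onto the invariant functions. Let $\mathcal L$ be the complex span of the scores of $\mathcal P$ at $Q$, and let $\operatorname{pr}_{\mathcal L}$ be the projection onto it.

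The map $X^b\mapsto(X^b-Z_b\Gamma_b)V_b^{-1/2}$ acts row by row, commutes with $\mathcal O$ and preserves $\mathcal P$. We may therefore take $Q$ to be standard Gaussian in the lemmas. Then $\mathcal L$ is spanned by
$$
\sum_iv_iX_{ij}\quad\text{and}\quad\sum_i\big(X_{ij}X_{ij'}-1\{j=j'\}\big),
$$
where $j,j'$ belong to a common block $b$ and $v\in\operatorname{ran}H_b$. Since $|v_i|^2\le h|v|^2$ and $1/n\le h$, each $f\in\mathcal L$ is a sum of centred quadratic polynomials $f_i(X_{i\cdot})$ with
$$
\|f_i\|^2\le h\|f\|^2. \tag{A.3}
$$

**Lemma 1 (Products).** *Suppose $h\le1/2$. Let $\psi=\prod_i\psi_i(X_{i\cdot})$ with $\|\psi_i\|=1$. Put $\sigma^2=\sum_i\|\psi_i-1\|^2$ and $\eta=\|\operatorname{pr}_{\mathcal L}\sum_i\psi_i\|$. Then*
$$
\|\Pi\psi-\mathbb E\psi\|\le C\{\eta+\sqrt h\,(\sigma+\sigma^2)\}.
$$

**Lemma 2 (Sums).** *If $f=\sum_if_i(X_{i\cdot})$ with centred $f_i\in L^2(Q)$, then*
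$$
\|f-\Pi f\|^2\ge\frac{1-h}{64}\big(\|f\|^2-\|\operatorname{pr}_{\mathcal L}f\|^2\big).
$$

**A representation of total variation.** For $\xi\in\mathbb R$, let $\zeta=1+\mathrm i\xi$. Let $w(d\xi)=d\xi/(\pi|\zeta|^2)$ be the Cauchy law. Its characteristic function is $e^{-|v|}$, so expanding the square gives
$$
\int|a^{\zeta/2}-b^{\zeta/2}|^2\,w(d\xi)=|a-b|,\qquad a,b\ge0. \tag{A.4}
$$
For $\tau\in(0,1]$, let $w_\tau$ be the restriction of $w$ to $|\xi|\le1/\tau$. Its mass is at least $1/2$, and the omitted mass is at most $\tau$. For product laws with row densities $p_i,q_i$, define
$$
D_\tau(P,Q)=\sum_i\iint|p_i^{\zeta/2}-q_i^{\zeta/2}|^2\,dx\,w_\tau(d\xi),\qquad
\Lambda_\tau(P,Q)=\frac{D_\tau(P,Q)}{\tau}.
$$
Let $\Lambda_\tau(P)=\inf_{Q\in\mathcal P}\Lambda_\tau(P,Q)$. The function $D_\tau^{1/2}$ satisfies the triangle inequality, and (A.4) gives $D_\tau\le\sum_i\|p_i-q_i\|_1$.

For a given pair $(P,Q)$ with $Q\in\mathcal P$, abbreviate these quantities to $D$ and $\Lambda$. Let
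$$
\ell_i=\sqrt{p_i/q_i}\,(X_{i\cdot}),\qquad \psi_{i,\xi}=\ell_i^{\zeta},\qquad \psi_\xi=\prod_i\psi_{i,\xi},\qquad \mu_\xi=\sum_i|\mathbb E\psi_{i,\xi}-1|.
$$
Define $\sigma_\xi$ and $\eta_\xi$ as in Lemma 1. Then $\|\psi_{i,\xi}\|=1$ and $D=\int\sigma_\xi^2\,dw_\tau$.

**Lemma 3 (Comparison with total variation).** *For every $Q\in\mathcal P$ and $\tau\in(0,1]$:*

1. *$\sigma_\xi^2+\mu_\xi\le C\Lambda$ for $|\xi|\le1/\tau$, and $\int\mu_\xi^2\,dw_\tau\le C\Lambda D$.*
2. *$\int\sqrt{pq}\le\exp(-c\tau^2\Lambda)$.*
3. *If $\Lambda\le1$, then $\|p-q\|_1\le C\tau$.*
4. *There is a universal $c_0>0$ such that $\|p-q\|_1\le c_0$ implies $\Lambda\le C(1+\|p-q\|_1^2/\tau^2)$.*

**Lemma 4 (The reference law).** *If $\tau\Lambda_\tau(P)<1/h$, the infimum defining $\Lambda_\tau(P)$ is attained. At a minimiser,*
$$
\int\eta_\xi^2\,dw_\tau\le C(h\Lambda)^{4/5}D.
$$

**A path to the Gaussian family.** For $u\in[0,1]$, let $P^u$ be the law of $\sqrt{1-u}\,X+\sqrt u\,\Xi$, with $\Xi$ an independent standard Gaussian matrix. This is a product law with a density, and $P^1\in\mathcal P$.

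Each row density is continuous in $u$ in $L^1$. To see this, condition on $\Xi$ for $u<1$, or on $X$ for $u>0$, and use continuity of translations and dilations in $L^1$. Hence
$$
u\mapsto\Lambda_\tau(P^u)\ \text{is continuous, and}\ \Lambda_\tau(P^1)=0. \tag{A.5}
$$
The noise kernel commutes with $\mathcal O$. It maps an invariant $r\ge0$ to an invariant $r^u$ of the same mass, and
$$
\|p^u-r^u\|_1\le\|p-r\|_1,\qquad \Delta(P^u)\le\Delta(P). \tag{A.6}
$$

### A.3 Proofs of Theorems 1 and 2 and Corollary 1

In Steps 1–4 we assume that $h$ is below a small universal constant. Otherwise, Theorem 1 and the bound involving $h^{1/6}$ in Theorem 2 have trivial lower bounds once $C$ is large. The upper bounds hold for every $h$, because $\mathcal P\subseteq\widetilde{\mathcal P}$ and hence $\beta\le\beta_Q$.

**Step 1: A local comparison.** Suppose $\Lambda_\tau(P)\le h^{-7/20}$, and let $Q$ be a minimiser from Lemma 4. Lemmas 1, 3(1) and 4 give
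$$
\int\|\Pi\psi_\xi-\mathbb E\psi_\xi\|^2\,dw_\tau\le C\{(h\Lambda)^{4/5}+h(1+\Lambda)\}\Lambda\tau\le Ch^{1/6}\tau, \tag{A.7}
$$
since $h^{4/5}\Lambda^{9/5}\le h^{17/100}$ and $h\Lambda^2\le h^{3/10}$.

Let $r\ge0$ be invariant with mass $\lambda<\infty$. For independent $X,X'\sim Q$, define
$$
N=\mathbb E\,\big|(p/q)(X)-(r/q)(X')\big|.
$$
Jensen's inequality and the triangle inequality give $\|p-\lambda q\|_1\le N\le1+\lambda$. Put $\chi_\xi=(r/q)^{\zeta/2}$. Applying (A.4) twice yields
$$
N-\|p-r\|_1=2\operatorname{Re}\int\langle\psi_\xi-\mathbb E\psi_\xi,\ \chi_\xi-\mathbb E\chi_\xi\rangle\,dw .
$$
The integrand has modulus at most $\sqrt\lambda$, so the range $|\xi|>1/\tau$ contributes at most $2\tau\sqrt\lambda$. On the remaining range, we may replace $\psi_\xi$ by $\Pi\psi_\xi$ because $\chi_\xi$ is invariant. Also,
$$
\int\operatorname{Var}(\chi_\xi)\,dw\le\int\mathbb E|\psi_\xi(X)-\chi_\xi(X')|^2\,dw=N.
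$$
The Cauchy–Schwarz inequality and (A.7) now give
$$
\|p-r\|_1\ge N-2\tau\sqrt\lambda-C\sqrt{h^{1/6}\tau N}. \tag{A.8}
$$

**Step 2: A global comparison.** We claim that some $Q^*\in\mathcal P$ satisfies, for every invariant $r\ge0$ of mass $\lambda$,
$$
\|p-r\|_1\ge\|p-\lambda q^*\|_1-Ch^{1/6}\sqrt{1+\lambda}. \tag{A.9}
$$
Take $\tau=h^{1/6}$. If $\Lambda_\tau(P)\le h^{-7/20}$, the claim follows from (A.8).

Otherwise, (A.5) provides $u$ with $\Lambda_\tau(P^u)=h^{-7/20}$. Let $Q$ be a minimiser for $P^u$. By Lemma 3(2),
$$
\int\sqrt{p^uq}\le\exp(-ch^{-1/60})\le Ch^{1/6}.
$$
Consequently,
$$
\|p^u-\lambda q\|_1=1+\lambda-2\int\min(p^u,\lambda q)\ge1+\lambda-Ch^{1/6}\sqrt\lambda .
$$
Apply (A.8) to $(p^u,r^u)$ and then use (A.6). This gives $\|p-r\|_1\ge1+\lambda-Ch^{1/6}\sqrt{1+\lambda}$, so (A.9) holds for every $Q^*\in\mathcal P$.

**Step 3: Theorem 1.** Let $r$ attain (A.2). Its mass satisfies $\lambda\le1/a$. Since $\int(p-r)_+=(\|p-r\|_1+1-\lambda)/2$, inequality (A.9) gives
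$$
\beta(a)\ge a\lambda+\int(p-\lambda q^*)_+-Ch^{1/6}a^{-1/2}\ge\beta_{Q^*}(a)-Ch^{1/6}a^{-1/2}.
$$
If $k_\alpha=0$, all the sizes are zero. Otherwise $k_\alpha\ge\alpha(M+1)/2$, and
$$
\mathbb EB^{-1/2}=\frac{\Gamma(k_\alpha-1/2)\,\Gamma(M+1)}{\Gamma(k_\alpha)\,\Gamma(M+1/2)}\le C\alpha^{-1/2}.
$$
Proposition 1 completes the proof of Theorem 1.

**Step 4: The factor $1-Ch^{1/6}$.** If $\delta\ge c_0/4$, use (A.9) with $\lambda=1$, together with (A.1).

If $0<\delta<c_0/4$, take $\tau=\delta h^{1/6}$. Some law in $\mathcal P$ satisfies $\|p-q\|_1\le4\delta$. Lemma 3(4) therefore gives $\Lambda_\tau(P)\le Ch^{-1/3}\le h^{-7/20}$, so Step 1 applies. For $\lambda=1$, we have $N\ge2\delta$ and hence $\tau\le h^{1/6}N$. Thus (A.8) gives
$$
\|p-r\|_1\ge(1-Ch^{1/6})N\ge2(1-Ch^{1/6})\delta .
$$

**Step 5: The factor $c(1-h)^2$.** Now allow any $h<1$, and put $\kappa=1-h$. We first show that, for small universal constants $c_2,c_3\in(0,1)$,
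$$
\Lambda_\tau(P)=c_2\kappa\quad\Longrightarrow\quad\Delta(P)\ge c_3\kappa^2\tau. \tag{A.10}
$$
Lemma 4 provides a minimiser $Q$. For $|\xi|\le1/\tau$, write $\psi_{i,\xi}=a_i+g_i$ with $a_i=\mathbb E\psi_{i,\xi}$, and let $f_\xi=\sum_ig_i$.

The expansion of $\prod_i(a_i+g_i)$ is orthogonal, and $|a_i|^2+\|g_i\|^2=1$. The terms containing at least two factors $g_i$ therefore have total squared norm at most $\sum_{i<j}\|g_i\|^2\|g_j\|^2\le\sigma_\xi^4$. The coefficient $\prod_{j\ne i}a_j$ of $g_i$ differs from one by at most $\mu_\xi$. By Lemma 3(1),
$$
\|\psi_\xi-\mathbb E\psi_\xi-f_\xi\|\le\sigma_\xi^2+\mu_\xi\sigma_\xi\le C\sqrt\Lambda\,\sigma_\xi .
$$
Moreover, $\|f_\xi\|^2\ge\sigma_\xi^2-\mu_\xi^2$. For small $c_2$, Lemmas 2, 3(1) and 4 give
$$
\int\|f_\xi-\Pi f_\xi\|^2\,dw_\tau\ge\frac{\kappa}{64}(1-C\Lambda^{4/5})D\ge\frac{\kappa D}{100}.
$$
For any invariant density $r$, (A.4) and the triangle inequality then yield
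$$
\|p-r\|_1\ge\int\|\psi_\xi-\Pi\psi_\xi\|^2\,dw_\tau\ge\Big(\frac{\sqrt\kappa}{10}-C\sqrt\Lambda\Big)^2D\ge\frac{\kappa D}{400}.
$$
Since $D=c_2\kappa\tau$, this proves (A.10).

If $\Delta(P)\ge c_3\kappa^2$, the required bound follows from $\delta\le1$. Otherwise, take any $\tau\le1$ with $c_3\kappa^2\tau>\Delta(P)$. By (A.6) and (A.10), the function $\Lambda_\tau(P^u)$ never equals $c_2\kappa$. Hence (A.5) gives $\Lambda_\tau(P)<c_2\kappa<1$, and Lemma 3(3) gives $\delta\le C\tau$. Letting $\tau$ decrease to $\Delta/(c_3\kappa^2)$ completes the proof of Theorem 2.

**Step 6: Corollary 1.** Each row has affinity at most $A$ with the corresponding row of any $Q\in\mathcal P$. Because the designs contain an intercept, this value can be approached in all rows simultaneously. Thus $\sup_Q\int\sqrt{pq}=A^n$, and the standard inequalities between affinity and total variation give
$$
1-A^n\le\delta\le\sqrt{1-A^{2n}}.
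$$
The corollary follows from Theorem 2. ∎

### A.4 Proof of Lemma 1

We use the Wiener chaos decomposition (Janson, 1997, Chapters 2–4). The degree-$k$ Hermite component $f^{(k)}$ of $f$ is identified isometrically with a symmetric tensor in $\mathbb V^{\otimes k}$, where $\mathbb V=\mathbb C^{n\times t}$. The group acts by $O^{\otimes k}$. If $f$ and $g$ have pure degrees $j$ and $k-j$ and depend on disjoint sets of variables, then $fg$ corresponds to $\binom kj^{1/2}\operatorname{Sym}(f\otimes g)$.

A tensor has $k$ row indices and $k$ column indices. Fixing the column indices, in blocks $b_1,\dots,b_k$, gives a *slice* in $(\mathbb C^n)^{\otimes k}$. The group acts on this slice by $O_{b_1}\otimes\cdots\otimes O_{b_k}$.

For a positive semidefinite operator $A$ on $\mathbb V^{\otimes j}$, let $\bar A=\int O^{\otimes j}A(O^{\otimes j})^*\,dO$. Every invariant tensor $F$ of order $k\ge j$ satisfies
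$$
\langle(A\otimes I)F,F\rangle=\langle(\bar A\otimes I)F,F\rangle\le\|\bar A\|_{\rm op}\|F\|^2. \tag{A.11}
$$
Within a block, write $v_i=H_be_i$ and $\kappa_i=(K_b)_{ii}$. Then
$$
O_be_i\overset d=v_i+\sqrt{\kappa_i}\,u, \tag{A.12}
$$
where $u$ is uniform on the unit sphere of $\operatorname{ran}K_b$. Since $h\le1/2$, we have $d_b\ge n/2\ge1/(2h)$.

**Step 1: One row and three coincident rows.** Let $\mathsf R_i$ be the projection of $\mathbb V$ onto row $i$, and let $\mathsf J=\sum_i\mathsf R_i^{\otimes3}$. We claim that
$$
\|\bar{\mathsf R}_i\|_{\rm op}\le2h,\qquad\|\bar{\mathsf J}\|_{\rm op}\le Ch. \tag{A.13}
$$
On each column, $\bar{\mathsf R}_i$ acts as $v_iv_i^\top+\kappa_iK_b/d_b$. The two terms have orthogonal ranges, which proves the first bound.

For the second, regard a slice $T$ of unit norm as a trilinear form. We must bound $\sum_i\mathbb E|T(O_{b_1}e_i,O_{b_2}e_i,O_{b_3}e_i)|^2$. Substitute (A.12), using the same $u$ for equal blocks and independent ones otherwise, and expand into eight terms. We use $\kappa_i\le1$, $\sum_iv_iv_i^\top\preceq I$ and $\mathbb Euu^\top\preceq(2/n)I$.

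- The term with three $v$ arguments contributes at most $h^2\sum_i\|T(v_i,\cdot,\cdot)\|^2\le h^2$.
- Consider a term containing both types, say $v_i$ in the first position and $u$ in the third. It contributes at most $\mathbb E\sum_i\|T(v_i,\cdot,u)\|^2\le\mathbb E\|T(\cdot,\cdot,u)\|^2\le2/n$.
- The term with three $u$ arguments contributes at most $n\,\mathbb E|T(u^1,u^2,u^3)|^2$. If one argument is independent of the other two, the expectation is at most $(2/n)^2$. If all three coincide, restrict $T$ to $\operatorname{ran}K_b$ and symmetrise it. For a standard Gaussian vector $g$ in that space, $\mathbb E|T(g,g,g)|^2=6\|T\|^2+9\|\operatorname{tr}T\|^2\le15d_b$, where the trace contracts two indices. As $\mathbb E|g|^6\ge d_b^3$, the expectation is at most $60/n^2$.

Each contribution is at most $Ch$, which proves (A.13).

**Step 2: Components of degrees one and two.** Let $U_j=\sum_i\psi_i^{(j)}$, so that $\|U_j\|\le\sigma$. We claim that, for $j=1,2$, every invariant tensor $F$ of order $k$ and every tensor $W$ of order $k-j$ satisfy
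$$
|\langle U_j\otimes W,F\rangle|\le C(\eta+\sqrt h\,\sigma)\|W\|\|F\|. \tag{A.14}
$$

Suppose first that $U$ lies in a sum of irreducible representations, each of dimension at least $n/2$. The operator $\overline{UU^*}$ has trace $\|U\|^2$, and its top eigenspace is an invariant subspace of that sum. Its norm is therefore at most $2\|U\|^2/n$. By (A.11),
$$
|\langle U\otimes W,F\rangle|\le\sqrt{2h}\,\|U\|\|W\|\|F\|.
$$
It suffices to project $U_j$ onto such a sum, with an error of norm at most $C(\eta+\sqrt h\,\sigma)$.

For $U_1$, apply $K_b$ to each slice. The space $\operatorname{ran}K_b$ is irreducible of dimension $d_b$, and the discarded part has norm at most $\eta$.

Each slice of $U_2$ is a diagonal matrix $\operatorname{diag}(z)$. Replace it by $K_b\operatorname{diag}(z)K_{b'}$, which changes it by at most $\sqrt{2h}\,|z|$ in Frobenius norm. If $b\ne b'$, the result lies in an irreducible representation of dimension $d_bd_{b'}$. If $b=b'$, also remove its component along $K_b$, whose norm is
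$$
d_b^{-1/2}\Big|\sum_i\kappa_iz_i\Big|\le\sqrt{2/n}\,\Big|\sum_iz_i\Big|+\sqrt2\,h|z|.
$$
The result is symmetric and traceless on $\operatorname{ran}K_b$. Such matrices form an irreducible representation of dimension $(d_b-1)(d_b+2)/2\ge d_b$. The sum of $|z|^2$ over all slices is at most $\sigma^2$. The sum of $|\sum_iz_i|^2/n$ over slices with $b=b'$ is at most $\eta^2$. This proves (A.14).

**Step 3: Decomposition by row degrees.** Let $F=\Pi\psi-\mathbb E\psi$. It is invariant and centred, and $\|F\|^2=\langle\psi,F\rangle$. For $\mathbf k=(k_1,\dots,k_n)$, let $F_{\mathbf k}$ be the component of Hermite degree $k_i$ in row $i$ for every $i$, and put $k=\sum_ik_i$. Then
$$
\|F\|^2=\sum_{\mathbf k\ne0}\sum_i\frac{k_i}{k}\langle\psi_{\mathbf k},F_{\mathbf k}\rangle=I_1+I_2+I_3,
$$
where the three terms collect $k_i=1$, $k_i=2$ and $k_i\ge3$.

Write $\psi_{-i}=\prod_{l\ne i}\psi_l$. For $j=1,2$,
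$$
I_j=\sum_{k\ge j}\frac jk\binom kj^{1/2}\sum_i\big\langle\psi_i^{(j)}\otimes\psi_{-i}^{(k-j)},\,F^{(k)}\big\rangle .
$$
The coefficients are at most $\sqrt2$. Replace $\psi_{-i}$ by $\psi$. We have $\|\psi-\psi_{-i}\|=\|\psi_i-1\|$, and the first row index of $\psi_i^{(j)}$ equals $i$. By (A.11), (A.13) and the Cauchy–Schwarz inequality in $k$, the replacement costs at most
$$
\sqrt2\sum_i\|\psi_i-1\|^2\sqrt{2h}\,\|F\|=2\sqrt h\,\sigma^2\|F\|.
$$
After the replacement, the sum over $i$ produces $U_j$. Since $\|\psi\|=1$, (A.14) gives
$$
|I_1|+|I_2|\le C\{\eta+\sqrt h(\sigma+\sigma^2)\}\|F\|. \tag{A.15}
$$

**Step 4: Higher row degrees.** For $k\ge3$, define
$$
\pi(\mathbf k)=\frac{\sum_ik_i(k_i-1)(k_i-2)}{k(k-1)(k-2)}.
$$
Among row index tuples with multiplicities $\mathbf k$, this is the proportion whose first three entries agree. Symmetry of $F^{(k)}$, (A.11) and (A.13) give
$$
\sum_{\mathbf k}\pi(\mathbf k)\|F_{\mathbf k}\|^2\le Ch\|F\|^2 .
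$$

Let $\nu=\nu(\mathbf k)$ be the number of nonzero $k_i$. Put $k'=\sum_{k_i\ge3}k_i$ and $s_3=\sum_{k_i\ge3}k_i^3$. Hölder's inequality gives $k'^3\le\nu^2s_3$ and $k'^2\le\nu s_3/3$. Since $k\le k'+2\nu$ and $\pi(\mathbf k)\ge2s_3/(9k^3)$,
$$
\Big(\frac{k'}k\Big)^2\le\frac{5\nu^2s_3}{3k^3}\le8\nu^2\pi(\mathbf k).
$$
The weights $\|\psi_{\mathbf k}\|^2$ form a product probability distribution, under which $k_i\ne0$ has probability $\operatorname{Var}(\psi_i)\le\|\psi_i-1\|^2$. Hence $\sum_{\mathbf k}\nu^2\|\psi_{\mathbf k}\|^2\le\sigma^2+\sigma^4$. The Cauchy–Schwarz inequality gives
$$
|I_3|\le\sum_{\mathbf k\ne0}\frac{k'}k\|\psi_{\mathbf k}\|\|F_{\mathbf k}\|\le C\sqrt h(\sigma+\sigma^2)\|F\|.
$$
Together with (A.15), this proves the lemma. ∎

### A.5 Proof of Lemma 2

Each slice of $f^{(k)}$ has the form $\sum_iz_ie_i^{\otimes k}$. Its contribution to $\|f-\Pi f\|^2=\langle f,f-\Pi f\rangle$ is $z^*(I-A)z$, where
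$$
A_{ii'}=\mathbb E\prod_{l=1}^k(O_{b_l})_{ii'}.
$$
The matrix $A$ is symmetric because Haar measure is invariant under transposition. We consider four cases.

If $k=1$, then $A=H_b$. The contribution is the squared distance from $z$ to $\operatorname{ran}H_b$.

If $k=2$ and the blocks agree, then $A$ is stochastic, with $A_{ii'}=(H_b)_{ii'}^2+\kappa_i\kappa_{i'}/d_b$. As $\sum_i\kappa_i=d_b$,
$$
z^*(I-A)z\ge\frac1{2d_b}\sum_{i,i'}\kappa_i\kappa_{i'}|z_i-z_{i'}|^2=\min_{a\in\mathbb C}\sum_i\kappa_i|z_i-a|^2\ge(1-h)\min_{a\in\mathbb C}\sum_i|z_i-a|^2 .
$$

If $k=2$ and the blocks differ, then $A_{ii'}=(H_b)_{ii'}(H_{b'})_{ii'}$. Its absolute row sums are at most $h$ by the Cauchy–Schwarz inequality, so $\|A\|_{\rm op}\le h$.

If $k\ge3$, the $i$th absolute row sum is at most $\mathbb E\|o\|_\infty$, where $o$ has the law (A.12) for block $b_1$. Since $d_{b_1}\ge2$, we can couple two such vectors so that $|o-o'|=\sqrt{\kappa_i}/2$. Suppose both have maximum norm above $1-\kappa_i/32$. Each is then at distance less than $\sqrt{\kappa_i}/4$ from a signed coordinate vector. The two coordinate vectors cannot coincide, by the value of $|o-o'|$. They cannot differ either, since their distance would be less than one. Thus $\mathbb E\|o\|_\infty\le1-\kappa_i/64$, and $\|A\|_{\rm op}\le1-(1-h)/64$.

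The directions excluded in the first two cases are exactly those of $\mathcal L$. Summing over degrees and slices proves the lemma. ∎

### A.6 Proof of Lemma 3

For $x\ge0$, put $y=|x-1|$ and $\varrho_\tau(x)=\min(y^2/\tau,\ y+y^2)$. We first show that
$$
c\,\varrho_\tau(x)\le\int|x^\zeta-1|^2\,dw_\tau\le C\varrho_\tau(x). \tag{A.16}
$$
The upper bound follows from $|x^\zeta-1|\le|\zeta|y$ and from (A.4). For the lower bound, use
$$
|x^\zeta-1|^2=y^2+2x\{1-\cos(\xi\log x)\}.
$$
If $y>1/2$, the first term suffices. If $y\le1/2$, then $2y/3\le|\log x|\le2y$. The expression is then at least $c|\zeta|^2y^2$ for $|\xi|\le\min\{1/\tau,1/(2y)\}$, and integration gives (A.16).

Next, for $|\xi|\le1/\tau$,
$$
|x^\zeta-1|^2+\min(1,y^2/\tau^2)\le\frac{C\varrho_\tau(x)}{\tau},\qquad
\Big|x^\zeta-1-\frac\zeta2(x^2-1)\Big|\le5|\zeta|\varrho_\tau(x). \tag{A.17}
$$
For the first bound, use $|x^\zeta-1|\le\min(2y/\tau,2+y)$. The quantity $\varrho_\tau(x)/\tau$ equals $y^2/\tau^2$ if $y\le\tau$, and is at least $\max(1,y^2)$ otherwise. In the second bound, the left side equals $|\zeta|\,|\int_1^x(v^{\mathrm i\xi}-v)\,dv|$, and the integrand has modulus at most $\min(5y/\tau,2+y)$.

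*Part 1.* By (A.16), $D\asymp\sum_i\mathbb E\varrho_\tau(\ell_i)$. Since $\mathbb E\ell_i^2=1$, (A.17) gives $\sigma_\xi^2\le C\Lambda$ and $\mu_\xi\le C|\zeta|D$. Both assertions follow.

*Part 2.* We have $D\le C\sigma_0^2/\tau$, and
$$
\int\sqrt{pq}=\prod_i\big(1-\tfrac12\|\ell_i-1\|^2\big)\le e^{-\sigma_0^2/2}.
$$

*Part 3.* Since $\operatorname{Var}(\psi_\xi)=1-\prod_i\{1-\operatorname{Var}(\psi_{i,\xi})\}$, we have $\|\psi_\xi-1\|^2\le\sigma_\xi^2+\mu_\xi^2$. By (A.4) and Part 1,
$$
\|p-q\|_1=\int\|\psi_\xi-1\|^2\,dw\le D+C\Lambda D+4\tau\le C\tau .
$$

*Part 4.* Let $\lambda_0\in(0,1)$ be a small universal constant. Suppose that $\Lambda_{\tau'}(P,Q)=\lambda_0$ for some $\tau'$. Part 1 gives $\sigma_\xi^2\le1$ for $|\xi|\le1/\tau'$. On this range,
$$
\operatorname{Var}(\psi_\xi)\ge\tfrac12\sum_i\operatorname{Var}(\psi_{i,\xi})\ge\tfrac12(\sigma_\xi^2-\mu_\xi^2).
$$
Integration and Part 1 yield $\|p-q\|_1\ge\lambda_0\tau'/4$.

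Since $\int\sqrt{pq}\ge1-\|p-q\|_1/2$, Part 2 gives $\Lambda_1(P,Q)<\lambda_0$ when $c_0$ is small. If $\Lambda_\tau(P,Q)\le\lambda_0$, there is nothing to prove. Otherwise, continuity provides $\tau'\in(\tau,1)$ with $\Lambda_{\tau'}(P,Q)=\lambda_0$. As $\varrho_\tau\le(\tau'/\tau)\varrho_{\tau'}$, (A.16) gives
$$
\Lambda_\tau(P,Q)\le C(\tau'/\tau)^2\le C\|p-q\|_1^2/\tau^2 .
$$
This completes the proof. ∎

### A.7 Proof of Lemma 4

**Step 1: Existence.** Parametrise $\mathcal P$ by the mean matrix and the row covariance. Suppose a minimising sequence has no subsequence converging within $\mathcal P$. Along a subsequence, one of the following occurs.

- A covariance eigenvalue tends to zero or infinity. Since $P_i$ has a density, $\int\sqrt{p_iq_i}\to0$ for all $n\ge1/h$ rows.
- The covariances converge to a nonsingular matrix, and one column of the mean diverges, with limiting unit direction $v\in\operatorname{ran}H_b$. As $v_i^2\le h$, at least $1/h$ entries of $v$ are nonzero. The affinity tends to zero in each such row.

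Every row with vanishing affinity contributes $2w_\tau(\mathbb R)\ge1$ to the limit of $D_\tau$. This contradicts $\inf_QD_\tau<1/h$. By continuity, a minimiser exists.

**Step 2: The first-order condition.** Define
$$
m_\xi(x)=\frac{x^\zeta-1}{\zeta}=\int_1^xv^{\mathrm i\xi}\,dv,\qquad A_\xi=\operatorname{pr}_{\mathcal L}\sum_im_\xi(\ell_i),
$$
so that $\eta_\xi=|\zeta|\|A_\xi\|$. In the rest of this proof, integrals in $d\xi$ are over $|\xi|\le1/\tau$.

Consider a smooth curve in $\mathcal P$ through the minimiser, with score $f=\sum_if_i$. The function $q_i^{\zeta/2}$ has $L^2(dx)$ derivative $(\zeta/2)f_iq_i^{\zeta/2}$, uniformly over these $\xi$. Since $\bar\zeta\,w(d\xi)=d\xi/(\pi\zeta)$, stationarity of $D_\tau$ gives $\operatorname{Re}\int\langle A_\xi,f\rangle\,d\xi=0$.

The function $\int A_\xi\,d\xi$ is real by the symmetry $\xi\mapsto-\xi$, and it belongs to $\mathcal L$. It is therefore zero. Consequently, for every fixed $A_*\in\mathcal L$,
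$$
\pi\int\eta_\xi^2\,dw_\tau=\int\|A_\xi\|^2\,d\xi\le\int\|A_\xi-A_*\|^2\,d\xi. \tag{A.18}
$$

**Step 3: Bounding the projection.** With $y=|x-1|$, let
$$
m_*(x)=(x-1)1\{y\le\tau/2\},\qquad g_\xi=m_\xi-m_*,\qquad \omega(x)=\min(1,y^2/\tau^2).
$$
Take $A_*=\operatorname{pr}_{\mathcal L}\sum_im_*(\ell_i)$. If $y\le\tau/2$, then $|g_\xi(x)|\le2y^2/\tau$. Otherwise $\omega(x)\ge1/4$ and $g_\xi(x)=m_\xi(x)$, so (A.16) applies. In both cases, with $0/0=0$,
$$
\int\frac{|g_\xi(x)|^2}{\omega(x)}\,d\xi\le C\varrho_\tau(x). \tag{A.19}
$$

Let $f=\sum_if_i\in\mathcal L$ have unit norm. Gaussian hypercontractivity gives $\|f_i\|_{L^{10}}\le C\|f_i\|$ for polynomials of degree at most two, in every dimension (Janson, 1997, Theorem 5.10). Hölder's inequality, $\omega\le1$, (A.17) and (A.3) then give
$$
\sum_i\mathbb E\,\omega(\ell_i)|f_i|^2\le\Big(\sum_i\mathbb E\,\omega(\ell_i)\Big)^{4/5}\Big(\sum_i\mathbb E|f_i|^{10}\Big)^{1/5}\le C(\Lambda h)^{4/5}.
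$$
Independence of the rows gives $\langle A_\xi-A_*,f\rangle=\sum_i\mathbb E\,g_\xi(\ell_i)\overline{f_i}$. Apply the Cauchy–Schwarz inequality with weights $\omega(\ell_i)$ and take the supremum over $f$:
$$
\|A_\xi-A_*\|^2\le C(h\Lambda)^{4/5}\sum_i\mathbb E\frac{|g_\xi(\ell_i)|^2}{\omega(\ell_i)}.
$$
Equations (A.18), (A.19) and (A.16) finish the proof. ∎

### A.8 Proof of Theorem 3

Relabel the rows so that $H_{11}=h$, and let $Q$ be standard Gaussian. Define
$$
W(x)=(6t)^{-1/2}\sum_{j=1}^t(x_j^3-3x_j),\qquad \widehat X=h^{-1/2}X^\top He_1.
$$
Let $P^{(t)}=Q(\,\cdot\mid W(X_{1\cdot})>0)$ and $R=Q(\,\cdot\mid W(\widehat X)>0)$. Both conditioning events have probability $1/2$. The law $P^{(t)}$ is a product, and $R$ is invariant.

**Step 1: The enlarged class.** Under $Q$, the pairs $(X_{1j},\widehat X_j)$ are i.i.d. standard bivariate normal with correlation $\sqrt h$. Hence $(W(X_{1\cdot}),W(\widehat X))$ converges to a standard bivariate normal with correlation $h^{3/2}$. The Gaussian quadrant formula gives
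$$
d_{\rm TV}(P^{(t)},R)=1-2Q\{W(X_{1\cdot})>0,\ W(\widehat X)>0\}\longrightarrow\frac{\arccos(h^{3/2})}{\pi}.
$$

**Step 2: The Gaussian family.** We have $\delta(P^{(t)})\le d_{\rm TV}(P^{(t)},Q)=1/2$. For the reverse bound, consider any sequence $\mathcal N_t(\mu,V)$ within distance $1/2$ of the first row of $P^{(t)}$. It suffices to show that it gives $\{W>0\}$ probability tending to $1/2$.

The density of that row is at most twice the standard Gaussian density. Therefore the affinity of $\mathcal N_t(\mu,V)$ and $\mathcal N_t(0,I)$ is at least $1/4$. In terms of the eigenvalues $\lambda_j$ of $V$, this reads
$$
\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\exp\Big\{-\frac14\mu^\top(I+V)^{-1}\mu\Big\}\ge\frac14 .
$$
Every factor is at most one, so the $\lambda_j$ lie in a fixed compact subset of $(0,\infty)$. Taking logarithms gives $|\mu|+\|L\|_F\le C$, where $L=V^{1/2}-I$.

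Let $g\sim\mathcal N_t(0,I)$ and $z=\mu+Lg$, so that $g+z\sim\mathcal N_t(\mu,V)$. Then
$$
\sqrt{6t}\,\{W(g+z)-W(g)\}=3\sum_jz_j(g_j^2-1)+\sum_j(3z_j^2g_j+z_j^3).
$$
The last sum is bounded in $L^1$, since the $z_j$ are Gaussian and $\sum_j\mathbb Ez_j^2\le C$. The first sum splits as
$$
\sum_j\mu_j(g_j^2-1)+\sum_jL_{jj}\,g_j(g_j^2-1)+\sum_{j\ne l}L_{jl}\,g_l(g_j^2-1).
$$
Each of these three sums has orthogonal terms and is bounded in $L^2$. Thus $W(g+z)-W(g)\to0$ in probability, while $W(g)$ is asymptotically standard normal. This proves $\delta(P^{(t)})\to1/2$. ∎

### A.9 Proof of Proposition 2

*Part 1.* The standard Gaussian law $Q$ belongs to the conditional graphical model. Let $R$ agree with $Q$ conditionally on $\psi_G$. Decompose the law of $\psi_G$ under $R$ into its absolutely continuous and singular parts relative to its law under $Q$. This shows that the absolutely continuous part of $R$ has a density of the form $g(\psi_G)\,q$.

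The group $\mathcal O$ preserves $\psi_G$, so this density is invariant. The argument for (A.1) gives $d_{\rm TV}(P,R)\ge\Delta(P)$. Hence $\Delta_G(P)\ge\Delta(P)$, and Theorem 2 applies.

*Part 2.* Choose linearly independent columns $z_1,\dots,z_n$ of $Z_b$. For each $l$, there is a target $j_l$ in component $b$ such that $z_l^\top X_{\cdot j_l}$ is an entry of $\psi_G$. Root a spanning tree of the component at a target labelled 1.

Define $Q_\epsilon$ as follows. The root column and all target columns outside the component are independent and standard Gaussian. Every other column equals its parent plus $\epsilon$ times an independent standard Gaussian vector. This law belongs to the conditional graphical model. Let $P_\epsilon$ be the same law with the root column uniform on $[-1,1]^n$. Then $dP_\epsilon/dQ_\epsilon=g(X_{\cdot1})$, where $g$ is bounded, continuous almost everywhere and independent of $\epsilon$.

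Let $\widehat x\in\mathbb R^n$ solve $z_l^\top\widehat x=z_l^\top X_{\cdot j_l}$ for $l=1,\dots,n$. It is a function of $\psi_G$, so the law proportional to $g(\widehat x)\,Q_\epsilon$ belongs to the enlarged class. Using the same Gaussian vectors for every $\epsilon$, we have $\widehat x\to X_{\cdot1}$ almost surely. Bounded convergence gives $\mathbb E_{Q_\epsilon}|g(\widehat x)-g(X_{\cdot1})|\to0$, and hence $\Delta_G(P_\epsilon)\to0$.

Finally, let $a_*$ be the supremum of the affinity between the uniform law on $[-1,1]$ and a univariate Gaussian law. The affinity tends to zero when the Gaussian parameters leave compact sets, so the supremum is attained and $a_*<1$. Under any Gaussian law with independent rows, the root column has affinity at most $a_*^n$ with its law under $P_\epsilon$. The total variation distance is therefore at least $1-a_*^n$. ∎
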